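\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\br}{\mathbf r}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Worst-Case Convergence Rates of Successive Convex Optimization for Portfolio Deleveraging with Cross Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the successive convex optimization (SCO) algorithm of Luo, Chen, Zhang, Li and Wu for portfolio deleveraging with cross impact. Let $s$ and $q$, not both zero, count the negative eigenvalues of the Hessians of the equity loss and of the liability. Put $\nu=s$ if $s=q$, and $\nu=\min\{s,q\}+1$ otherwise. If the first Hessian is nonsingular and the Mangasarian--Fromovitz constraint qualification holds at the accumulation points, the iterates converge to a KKT point at the rate $O(k^{-1/(2\nu)})$. The exponent does not depend on the number of assets. For every pair $(s,q)$, we construct an instance that meets these assumptions and on which SCO, started from full liquidation, has exactly this rate. The constraint qualification cannot be dropped. Without it, the limit can fail to be a KKT point, contrary to the convergence theorem as originally stated, and three assets suffice to make convergence slower than any prescribed power of $k$. These worst cases are degenerate: when the first Hessian is nonsingular, convergence is linear for all but finitely many values of the initial liability.
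\end{abstract}

\section{Introduction}

An investor whose debt is too large relative to equity has to sell assets, and the sale itself moves prices. Brown et al.\ (2010) model this decision as the maximization of equity under a cap on the debt/equity ratio, with linear permanent and temporary price impact. Their impact matrices are diagonal and their problem is convex. Chen et al.\ (2014) remove the convexity assumption. Luo et al.\ (2020) allow arbitrary impact matrices. The resulting optimal portfolio deleveraging (OPD) problem has a quadratic objective, a box constraint and one quadratic constraint, and both quadratics may be non-convex.

Luo et al.\ (2020) propose a successive convex optimization (SCO) algorithm, which repeatedly linearizes the concave parts of the two quadratics, and a branch-and-bound method that calls it. For the latter they give a complexity bound. For SCO they state that accumulation points are KKT points, and give no rate. In their experiments, with up to 500 assets, the average iteration counts of SCO are at most about thirty. It is natural to ask how strong a convergence theorem can hold.

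Existing theory does not answer this question. Worst-case bounds for difference-of-convex algorithms (Abbaszadehpeivasti et al.\ 2024, Gratton and Toint 2026) concern general function classes and measure stationarity, rather than the distance to the limit. Bolte and Pauwels (2016) and Yu et al.\ (2021) prove that related inner approximation methods converge under a constraint qualification. Their rates are expressed through a Kurdyka--\L ojasiewicz (KL) exponent, which has to be found separately. General estimates of this exponent for polynomials deteriorate exponentially with the dimension (D'Acunto and Kurdyka 2005).

Dimension-free KL exponents are known for several quadratic problems. The exponent is $1/2$ over a polyhedron (Luo and Tseng 1992, Li and Pong 2018). It is $3/4$ over a sphere (Gao et al.\ 2016), a result that Chen et al.\ (2026) extend to piecewise linear-quadratic objectives. It is also $3/4$ at global solutions of the trust region subproblem (Jiang and Li 2022), and the recent preprint arXiv:2612.36926 determines sharp exponents at minimizers over a single quadric. These results do not cover the OPD problem, in which an indefinite constraint is combined with a box and the limit of SCO need not be a minimizer. We show that in this setting no constant exponent works.

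Let $s$ and $q$, not both zero, be the numbers of negative eigenvalues of the Hessians of the equity loss and of the liability. Define
\begin{equation}\label{nu}
\nu=\begin{cases}s,& s=q,\\ \min\{s,q\}+1,& s\ne q.\end{cases}
\end{equation}
Throughout, we assume that the Hessian of the equity loss is nonsingular. Our contribution has two parts.

First, we find the exact worst-case asymptotic rate of SCO under the Mangasarian--Fromovitz constraint qualification. The distance from the $k$th iterate to the limit is $O(k^{-1/(2\nu)})$, the gap to the limiting equity is $O(k^{-1-1/\nu})$, and the stopping test with tolerance $\epsilon$ is met after $O(\epsilon^{-2\nu/(2\nu+1)})$ iterations (Theorem~\ref{thm:upper}). The constants depend on the instance and the sequence. For every $(s,q)$, all three orders are attained by one instance with $s+q+1$ assets, from the starting point used by Luo et al.\ (Theorem~\ref{thm:lower}). Thus the rate is governed by the \emph{less} non-convex of the two functions. By contrast, the exponent in their branch-and-bound estimate is at least $\max\{s,q\}/2$.

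Second, we show that the constraint qualification is needed, although Luo et al.\ do not assume it. With two assets and no cross impact, SCO can converge to a point that is not a KKT point (Example~\ref{ex:nonkkt}). With three assets and a strongly convex objective, it can converge to the optimum at the rate $k^{-\alpha+o(1)}$ for any prescribed $\alpha>0$ (Theorem~\ref{thm:norate}). All of these examples are necessarily degenerate, because convergence is linear for all but finitely many values of the initial liability (Proposition~\ref{prop:generic}).

Section~\ref{sec:model} recalls the model. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

\section{Optimal Portfolio Deleveraging Problem}\label{sec:model}

We first state the model of Luo et al.\ (2020). We then give conditions under which a quadratic program is an instance of it.

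\subsection{Problem Formulation}

An investor holds positions $x_0\in\R^m$ at prices $p_0$, with liability $l_0$ and equity $e_0=p_0^Tx_0-l_0$. Let $\Lambda$ and $\Gamma$ be the temporary and permanent impact matrices, with symmetric parts $\hat\Lambda$ and $\hat\Gamma$. Put $A=\hat\Lambda+\frac12\hat\Gamma$ and $B=\hat\Lambda-\frac12\hat\Gamma$. After a trade $y$, the liability and the equity are
\[
l_1(y)=l_0+p_0^Ty+y^TAy,\qquad e_1(y)=e_0+x_0^T\Gamma y-y^TBy.
\]
For a leverage cap $\rho$, the OPD problem is
\begin{equation}\tag{$P$}\label{P}
\min\ f(y):=e_0-e_1(y)\quad\text{s.t.}\quad g(y):=l_1(y)-\rho e_1(y)\le0,\quad y\in Y:=[-x_0,0].
\end{equation}
The Hessians of $f$ and $g$ are $2B$ and $2(A+\rho B)$. The numbers $s$ and $q$ count the negative eigenvalues of $B$ and $A$, respectively.

\begin{assumption}\label{as1}
$x_0>0$, $p_0>0$, $\rho>0$, $0<\rho e_0<l_0$ and $l_1(-x_0)<0$.
\end{assumption}

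\begin{assumption}\label{as2}
$B$ is nonsingular and $(s,q)\ne(0,0)$.
\end{assumption}

Assumption~\ref{as1} collects the standing assumptions of Luo et al. It makes $y=0$ infeasible and full liquidation $y=-x_0$ feasible. Assumption~\ref{as2} is ours. If $s=q=0$, the first SCO step solves \eqref{P}. Some condition on $B$ is needed, since for $\Lambda=\Gamma=0$ every sequence of feasible points is a possible run of SCO. We call an instance \emph{admissible} if it satisfies both assumptions.

Let $N_Y(y)$ be the normal cone of $Y$ at $y$. A feasible point $y$ is \emph{regular} if $g(y)<0$ or $-\nabla g(y)\notin N_Y(y)$. This is the Mangasarian--Fromovitz constraint qualification for \eqref{P}.

\subsection{Realization of Quadratic Programs}

The coefficients of \eqref{P} are tied together by accounting identities, so a lower bound for general quadratic programs need not apply to it. The next lemma lets us pass from one to the other. Boxes and vector inequalities may refer to any fixed orthonormal basis.

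\begin{lemma}\label{lem:real}
Let $\rho>0$, and let $f$ and $g$ be quadratic functions with Hessians $2B$ and $2(A+\rho B)$. Let $Y=[y^l,y^u]$ with $x_0:=y^u-y^l>0$. Suppose that
\begin{equation}\label{real}
f(y^l)-f(y^u)=x_0^TAx_0\ge0,\qquad g(y^l)<0<g(y^u),\qquad \nabla(g-\rho f)(y^u)>0.
\end{equation}
After translating $y^u$ to the origin and adding a constant to $f$, the triple $(f,g,Y)$ is an instance of \eqref{P} that satisfies Assumption~\ref{as1}.
\end{lemma}

\section{The SCO Method and Its Convergence Rate}\label{sec:upper}

In this section, we recall the algorithm, prove a \L ojasiewicz inequality for \eqref{P}, and deduce the rate.

\subsection{The SCO Algorithm}

Let $A=A^+-A^-$ and $B=B^+-B^-$ be the spectral decompositions into positive and negative parts, and put $C=A^-+\rho B^-$. For $M\succeq0$, write $\|d\|_M^2=d^TMd$. Luo et al.\ describe SCO in coordinates that diagonalize $A^-$ and $B^-$ simultaneously. In the original coordinates it reads as follows.

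\begin{algorithm}[SCO]
Start from a feasible point $y^0$, by default $y^0=-x_0$. For $k=0,1,\dots$, let $y^{k+1}$ solve the convex problem
\begin{equation}\label{sub}
\min\ f(y)+\|y-y^k\|_{B^-}^2\quad\text{s.t.}\quad g(y)+\|y-y^k\|_C^2\le0,\quad y\in Y.
\end{equation}
Put $d^k=y^{k+1}-y^k$, and stop if $\|d^k\|_{A^-+B^-}\le\epsilon$.
\end{algorithm}

An \emph{SCO sequence} is an infinite sequence generated without the stopping test. We write $N(\epsilon)$ for the first index at which the test would be met. For $y\in Y$ and $\mu\ge0$, define the KKT residual
\[
R(y,\mu)=\dist\bigl(0,\nabla f(y)+\mu\nabla g(y)+N_Y(y)\bigr)+|\mu g(y)|^{1/2}.
\]

\begin{lemma}\label{lem:descent}
Let $\{y^k\}$ be an SCO sequence for an admissible instance, and let $\lambda_B>0$ be the smallest singular value of $B$.
\begin{enumerate}
\item[(i)] Every $y^k$ is feasible, and $f(y^k)-f(y^{k+1})\ge\lambda_B\|d^k\|^2$.
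\item[(ii)] If all accumulation points are regular, there is a bounded sequence $\mu_k\ge0$ such that $R(y^{k+1},\mu_k)=O(\|d^k\|)$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

Part (i) alone gives $N(\epsilon)=O(\epsilon^{-2})$. To go further, we must bound the objective gap by the residual.

\subsection{A \L ojasiewicz Inequality}

On each face of $Y$, the homogenized Lagrangian is a symmetric matrix pencil whose parameter is the multiplier. We analyze it through its canonical form, a tool that Jiang et al.\ (2018) apply to the generalized trust region subproblem. Let $n_-(M)$ denote the number of negative eigenvalues of $M$, and put
\[
\theta=\frac{2\nu+2}{2\nu+1}.
\]

\begin{lemma}\label{lem:pencil}
Let $M(\tau)=M_0+\tau M_1$ be a real symmetric pencil, and let $(s,q)\neq(0,0)$. Suppose that
\[
n_-(\alpha_1M_0+\beta_1M_1)\le s+1,\qquad n_-(\alpha_2M_0+\beta_2M_1)\le q+1
\]
for some real $\alpha_1,\alpha_2$ and some $\beta_1<0<\beta_2$. Then for every bounded set $X$ there are $c,\tau_0>0$ such that
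\[
|x^TM(\tau)x|\le c\left(\|M(\tau)x\|^\theta+|\tau x^TM_1x|\right)\qquad\text{for all }x\in X,\ |\tau|\le\tau_0.
\]
\end{lemma}

The pencil may be singular. The main point of the proof is that a Jordan block of size $n$ contributes about $n$ times as much to $\tau x^TM_1x$ as to $x^TM(\tau)x$. Contributions can therefore cancel in the first form and survive in the second only if they come from blocks of different sizes. The inertia bounds rule out two different sizes above $\nu$.

\begin{theorem}\label{thm:KL}
Let $(y^*,\mu^*)$ be a KKT pair of an admissible instance. There is a constant $c$ such that
\begin{equation}\label{KL}
|f(y)-f(y^*)|\le c\,R(y,\mu)^{\theta}
\end{equation}
for all $(y,\mu)\in Y\times\R_+$ close to $(y^*,\mu^*)$.
\end{theorem}

This is an inequality of KL type with exponent $1/\theta=1-1/(2\nu+2)$. The point $y^*$ need not be isolated or a local minimizer, and strict complementarity is not required.

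\subsection{The Convergence Rate}

Lemma~\ref{lem:descent} and Theorem~\ref{thm:KL} yield a rate by the standard argument of Attouch and Bolte (2009).

\begin{theorem}\label{thm:upper}
Let $\{y^k\}$ be an SCO sequence for an admissible instance, and suppose that all its accumulation points are regular. Then $y^k$ converges to a KKT point $y^*$, and
\[
\|y^k-y^*\|=O\bigl(k^{-1/(2\nu)}\bigr),\qquad f(y^k)-f(y^*)=O\bigl(k^{-1-1/\nu}\bigr),\qquad N(\epsilon)=O\bigl(\epsilon^{-2\nu/(2\nu+1)}\bigr).
\]
The constants may depend on the instance and the sequence.
\end{theorem}

Impact matrices are often assumed positive semidefinite in order to exclude arbitrage. In that case $q=0$, so $\nu=1$ however many negative eigenvalues the objective has. The next result shows that most instances behave better still, which agrees with the small iteration counts observed by Luo et al.

\begin{proposition}\label{prop:generic}
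Fix all data except $l_0$. For all but finitely many of the values of $l_0$ that make the instance admissible, every feasible point is regular and every SCO sequence converges R-linearly.
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

We now show that the exponents in Theorem~\ref{thm:upper} cannot be improved and that its regularity hypothesis cannot be removed. The instances have real data.

\subsection{Regular Instances}

\begin{theorem}\label{thm:lower}
For every $(s,q)\ne(0,0)$ and every $\rho>0$, there is an admissible instance with these parameters and $m=s+q+1$ assets in which every feasible point is regular. Its SCO sequence from $y^0=-x_0$ is unique, converges to a point $y^*$, and satisfies
\[
\|y^k-y^*\|=\Theta\bigl(k^{-1/(2\nu)}\bigr),\qquad f(y^k)-f(y^*)=\Theta\bigl(k^{-1-1/\nu}\bigr),\qquad N(\epsilon)=\Theta\bigl(\epsilon^{-2\nu/(2\nu+1)}\bigr).
\]
On this instance, \eqref{KL} fails for every exponent larger than $\theta$.
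\end{theorem}

The construction is based on two quadratics that nearly vanish on the moment curve. Let $n=\nu$, and note that $m\ge2n$. Put $\kappa_i=n$ for even $i$ and $\kappa_i=-(n+1)$ for odd $i$. For $u\in\R^m$, with the convention $u_0=1$ and with signs $\sigma_j=\pm1$, define
\begin{equation}\label{FG}
G(u)=\sum_{i=0}^{2n}\kappa_iu_iu_{2n-i}+\sum_{j>2n}\sigma_ju_j^2,\qquad
F(u)=\sum_{i=2}^{2n}\kappa_iu_iu_{2n+2-i}+\sum_{j\ge2n}u_j^2 .
\end{equation}
For instance, $n=2$ and $m=4$ give $G=4u_4+2u_2^2-6u_1u_3$ and $F=4u_2u_4-3u_3^2+u_4^2$.

At $u=(t,t^2,\dots,t^{2n},0,\dots,0)$, we have $G=0$ and $F=t^{2n+2}+t^{4n}$, while $\nabla F$ is within $O(t^{2n+1})$ of a multiple of $\nabla G$. We take $f$ and $g$ to be linear combinations of $F$ and $G$. The proof finds an exact SCO sequence that follows this curve with steps of order $t^{2n+1}$, and then places the box so that the first step from full liquidation joins that sequence. For $\nu=1$ the limit is a global solution. For $\nu\ge2$ it is a saddle point.

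\subsection{Instances without Regularity}

Theorem 1 of Luo et al.\ (2020), in the arXiv version, asserts that every accumulation point of SCO is a KKT point. It rests on their Lemma 2(ii), whose proof uses linear independence of the active constraint gradients. That property does not follow from Assumption~\ref{as1}, and the theorem is false without an additional hypothesis.

\begin{example}\label{ex:nonkkt}
Let $m=2$, $\rho=18$, and
\[
\Lambda=\diag(9/2,2),\quad \Gamma=\diag(11,2),\quad x_0=(2,1)^T,\quad p_0=(380,100)^T,\quad l_0=15515/19 .
\]
\end{example}

Here $A=\diag(10,3)$, $B=\diag(-1,1)$, $e_0=825/19$, $l_0-\rho e_0=35$ and $l_1(-x_0)=-8/19$. The instance is therefore admissible. In the variables $u=y_1+1\in[-1,1]$ and $z=y_2+1\in[0,1]$,
\[
f=24-20u-u^2-4z+z^2,\qquad g=-8u^2+22z+21z^2 .
\]
At a point $(u_k,0)$ with $-1\le u_k<0$, subproblem \eqref{sub} minimizes $f+(u-u_k)^2$ subject to $g+18(u-u_k)^2\le0$. The constraint is active at $(3u_k/5,0)$. With $\mu=(20+2u_k)/(24|u_k|)\ge3/4$, the Lagrangian is strictly convex, and its partial derivatives at that point are $0$ and $22\mu-4>0$. Hence $(3u_k/5,0)$ is the unique solution.

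Starting from $-x_0$, we get $u_k=-(3/5)^k\to0$. At the limit, $u$ is interior, $\partial_uf=-20$ and $\partial_ug=0$, so the limit is not a KKT point. Its equity is $369/19$, whereas the feasible point $(u,z)=(1,0)$ has equity $768/19$. The example does not affect the validity of the upper bounds that SCO supplies to the branch-and-bound method.

Even when SCO does converge to the optimum, no power rate survives the loss of regularity.

\begin{theorem}\label{thm:norate}
For every $\alpha>0$ and $\rho>0$, there is an admissible instance with $m=3$ and $(s,q)=(0,2)$ whose SCO sequence from $y^0=-x_0$ is unique, converges to the unique global solution $y^*$, and satisfies $\|y^k-y^*\|=k^{-\alpha+o(1)}$.
\end{theorem}

The point $y^*$ in this construction is not regular. If it were, Theorem~\ref{thm:upper} would give the rate $O(k^{-1/2})$.

\section{Conclusions}\label{sec:conc}

For admissible instances with regular accumulation points, the worst-case asymptotic rate of SCO is exactly $k^{-1/(2\nu)}$, with $\nu$ given by \eqref{nu}. Without regularity, neither the KKT property of the limit nor any fixed power rate can be guaranteed. Our results do not cover singular $B$, and they do not bound the constants in terms of the data. It would be useful to know how quickly the linear rate of Proposition~\ref{prop:generic} deteriorates as $l_0$ approaches an exceptional value.

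\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abbaszadehpeivasti H, de Klerk E, Zamani M (2024) On the rate of convergence of the difference-of-convex algorithm (DCA). \emph{J. Optim. Theory Appl.} 202:475--496.
\item Attouch H, Bolte J (2009) On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116:5--16.
\item Bolte J, Pauwels E (2016) Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.} 41(2):442--465.
\item Brown DB, Carlin B, Lobo MS (2010) Optimal portfolio liquidation with distress risk. \emph{Management Sci.} 56(11):1997--2014.
\item Chen J, Feng L, Peng J, Ye Y (2014) Analytical results and efficient algorithm for optimal portfolio deleveraging with market impact. \emph{Oper. Res.} 62(1):195--206.
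\item Chen Y, Pan S, Qi A (2026) Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392.
\item D'Acunto D, Kurdyka K (2005) Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.} 87:51--61.
\item Gao B, Liu X, Chen X, Yuan Y (2016) On the \L ojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv:1611.08781.
\item Gratton S, Toint PL (2026) Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: A simple proof. arXiv:2601.15970.
\item Jiang R, Li D, Wu B (2018) SOCP reformulation for the generalized trust region subproblem via a canonical form of two symmetric matrices. \emph{Math. Program.} 169:531--563.
\item Jiang R, Li X (2022) H\"olderian error bounds and Kurdyka-\L ojasiewicz inequality for the trust region subproblem. \emph{Math. Oper. Res.} 47(4); arXiv:1911.11955.
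\item Kulpa W (1997) The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly} 104(6):545--550.
\item Lancaster P, Rodman L (2005) Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. \emph{SIAM Rev.} 47(3):407--443.
\item Li G, Pong TK (2018) Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.} 18:1199--1232.
\item Luo H, Chen Y, Zhang X, Li D, Wu H (2020) Effective algorithms for optimal portfolio deleveraging problem with cross impact. arXiv:2012.07368.
\item Luo ZQ, Tseng P (1992) Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM J. Optim.} 2(1):43--54.
\item \emph{Sharp gradient exponents for equality-constrained generalized trust-region subproblems} (2026) arXiv:2612.36926.
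\item Thompson RC (1991) Pencils of complex and real symmetric and skew matrices. \emph{Linear Algebra Appl.} 147:323--371.
\item Yu P, Pong TK, Lu Z (2021) Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. \emph{SIAM J. Optim.} 31(3); arXiv:2001.06998.
\end{list}}

\appendix
\bigskip
\begin{center}{\Large\bf Proofs of Statements}\end{center}

\section{Proofs in Section \ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Assume $y^u=0$ and $f(0)=0$, so that $f(y)=y^TBy-h^Ty$ for some $h$. The equality in \eqref{real} says that $w:=h-(A-B)x_0$ is orthogonal to $x_0$. Define
\[
\Lambda=\frac{A+B}2,\quad \Gamma=A-B+\frac{x_0w^T-wx_0^T}{\|x_0\|^2},\quad p_0=\nabla(g-\rho f)(0),\quad l_0=\frac{g(0)+\rho p_0^Tx_0}{1+\rho}.
\]
Then $\hat\Gamma=A-B$, $x_0^T\Gamma=h^T$ and $l_0-\rho e_0=g(0)$. These data therefore reproduce $f$ and $g$, and they satisfy $p_0>0$ and $l_0>\rho e_0$. Moreover,
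\[
l_1(-x_0)=x_0^TAx_0-e_0=-e_1(-x_0).
\]
Hence $(1+\rho)l_1(-x_0)=g(-x_0)<0$, and $e_0>x_0^TAx_0\ge0$.
\end{proof}

\section{Proofs in Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
(i) The feasible set of \eqref{sub} is convex and is contained in that of \eqref{P}. By induction it contains $y^k$. The objective of \eqref{sub} has Hessian $2B^+$. Expanding it around its minimizer $y^{k+1}$ gives
\[
f(y^k)\ge f(y^{k+1})+\|d^k\|_{B^-}^2+\|d^k\|_{B^+}^2\ge f(y^{k+1})+\lambda_B\|d^k\|^2 .
\]

(ii) By (i), $d^k\to0$. The Fritz John conditions for \eqref{sub} give $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k=1$ and
\begin{gather*}
0\in\alpha_k\bigl(\nabla f(y^{k+1})+2B^-d^k\bigr)+\beta_k\bigl(\nabla g(y^{k+1})+2Cd^k\bigr)+N_Y(y^{k+1}),\\
\beta_k\bigl(g(y^{k+1})+\|d^k\|_C^2\bigr)=0 .
\end{gather*}
If $\alpha_k\to0$ along a subsequence, some accumulation point $y$ satisfies $g(y)=0$ and $-\nabla g(y)\in N_Y(y)$, contrary to regularity. So $\liminf\alpha_k>0$, and we take $\mu_k=\beta_k/\alpha_k$ for large $k$.
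\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
We use the canonical form of real symmetric pencils (Thompson 1991, Lancaster and Rodman 2005). After a real congruence independent of $\tau$, the pencil is a direct sum of blocks of four kinds:
\begin{itemize}
\item a zero block;
\item a block on which $M_0$ is nonsingular;
\item \emph{singular blocks} $\left(\begin{smallmatrix}0&L(\tau)^T\\L(\tau)&0\end{smallmatrix}\right)$, where $L(\tau)=[\,0\ \ I_p\,]+\tau[\,I_p\ \ 0\,]$ has size $p\times(p+1)$ and $p\ge1$;
\item \emph{Jordan blocks} of size $n\ge1$, whose quadratic form in variables $\xi_0,\dots,\xi_{n-1}$ is
\[
\pm\Bigl(\sum_{i+j=n}\xi_i\xi_j+\tau\sum_{i+j=n-1}\xi_i\xi_j\Bigr).
\]
\end{itemize}
The assertion is invariant under congruence, so we assume this form. Let $n_b$ be the sizes of the Jordan blocks, and let $P$ be the sum of the parameters $p$ of the singular blocks.

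\emph{Step 1: block sizes.} Consider $\alpha M_0+\beta M_1$ with $\beta\ne0$. Each singular block has $p$ negative eigenvalues. Each Jordan block is anti-triangular and is nonsingular for every $\alpha$, so its inertia is the same as for $\alpha=0$. It thus has at least $\lfloor n_b/2\rfloor$ negative eigenvalues, and its counts for two opposite signs of $\beta$ add up to $n_b$. The hypothesis gives
\[
\sum_b\lfloor n_b/2\rfloor+P\le\nu\quad\text{if }s\ne q,\qquad \sum_bn_b+2P\le2\nu+2\quad\text{if }s=q.
\]
Either inequality implies the following two facts.
\begin{enumerate}
\item[(a)] No two Jordan blocks have sizes $n'>n>\nu$.
\item[(b)] If a Jordan block has size $n>2\nu$, then $n\le2\nu+2$, all other Jordan blocks have size one, and $P=0$.
\end{enumerate}

\emph{Step 2: contributions of the blocks.} Put $\ell=x^TM(\tau)x$, $h=\tau x^TM_1x$ and $\delta=\|M(\tau)x\|$. We may assume $0<\delta\le1$. Take $\tau_0\le1$ so small that the block of the second kind is invertible for $|\tau|\le\tau_0$. Its part of $x$ is then $O(\delta)$, so it contributes $O(\delta^2)$ to both $\ell$ and $h$.

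In a singular block, write the part of $x$ as $(\xi,\xi')$. Both $L(\tau)\xi$ and $L(\tau)^T\xi'$ are $O(\delta)$. Since $L(\tau)$ has full row rank, $\xi'=O(\delta)$. The block contributes $O(\delta^2)$ to $\ell$ and $O(|\tau|\delta)$ to $h$.

In a Jordan block of size $n$, we have $\xi_{i+1}+\tau\xi_i=O(\delta)$ for $i<n-1$, and $\tau\xi_{n-1}=O(\delta)$. Put $v=(1,-\tau,\dots,(-\tau)^{n-1})$. Then $\xi=\xi_0v+w$ with $w_0=0$ and $w=O(\delta)$, and $\xi_0\tau^n=O(\delta)$. The block maps $v$ to $\pm\tau(-\tau)^{n-1}(1,0,\dots,0)$. With $a=\pm\xi_0^2\tau(-\tau)^{n-1}$, its contributions to $\ell$ and $h$ are therefore $a+O(\delta^2)$ and $na+O(|\tau\xi_0|\delta+\delta^2)$.

Write $c_b$ and $a_b$ for the values of $\xi_0$ and $a$ in block $b$. We have shown that
\begin{equation}\label{blocks}
\ell=\sum_ba_b+O(\delta^2),\qquad h=\sum_bn_ba_b+O\Bigl(P|\tau|\delta+\sum_b|\tau c_b|\delta+\delta^2\Bigr),
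\end{equation}
where $|a_b|=c_b^2|\tau|^{n_b}$, $c_b=O(1)$ and $c_b\tau^{n_b}=O(\delta)$.

\emph{Step 3: comparison.} Define $\eta\in(0,1]$ by $\delta=\eta^{2\nu+1}$. We must prove $\ell=O(\eta^{2\nu+2}+|h|)$. Call a Jordan block \emph{heavy} if
\[
\eta^{2\nu+2}<|\tau|^{n_b}<\eta^{2\nu}.
\]
Any other Jordan block has $a_b=O(\eta^{2\nu+2})$, by one of the bounds $a_b=O(|\tau|^{n_b})$ and $a_b|\tau|^{n_b}=O(\delta^2)$. If no block is heavy, we are done.

Suppose that $|\tau|\le\eta$. The error terms in \eqref{blocks} are then $O(\eta^{2\nu+2})$. If two heavy blocks had sizes $n<n'$, taking logarithms would give $(n+1)/n\le n'/n<(\nu+1)/\nu$. This means $n>\nu$, contrary to (a). So all heavy blocks have one size $n$, and $\ell=h/n+O(\eta^{2\nu+2})$.

Suppose that $|\tau|>\eta$. A heavy block $b$ then has $n_b>2\nu$, so (b) applies. The other Jordan blocks have size one, are not heavy, and satisfy $\tau c_{b'}=O(\delta)$. Thus
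\[
\ell=a_b+O(\eta^{2\nu+2}),\qquad h=n_ba_b+O\bigl(|\tau c_b|\eta^{2\nu+1}+\eta^{2\nu+2}\bigr).
\]
Since $n_b\le2\nu+2$, we have $|\tau c_b|^{2\nu+2}=O(|a_b|)$. By Young's inequality, the error term in $h$ is at most $\frac12|a_b|+O(\eta^{2\nu+2})$. Hence $a_b=O(|h|+\eta^{2\nu+2})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
It suffices to treat points $y$ in the relative interior of one fixed face of $Y$. Let $u$ be the vector of free coordinates on that face, and put $x=(1,u)$. There are symmetric matrices $M_f$ and $M_g$ such that $f(y)-f(y^*)=x^TM_fx$ and $g(y)=x^TM_gx$. Set $M_0=M_f+\mu^*M_g$, $M_1=M_g$ and $\tau=\mu-\mu^*$.

As $B$ is nonsingular, $n_-(B-\varepsilon(A+\rho B))=s$ for small $\varepsilon>0$. Consider
\[
M_f-\varepsilon M_g=M_0-(\mu^*+\varepsilon)M_1,\qquad M_g-\rho M_f=-\rho M_0+(1+\rho\mu^*)M_1 .
\]
Deleting the first row and column leaves principal submatrices of $B-\varepsilon(A+\rho B)$ and of $A$. By interlacing, the hypothesis of Lemma~\ref{lem:pencil} holds.

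Write $R=R(y,\mu)$ and $\ell=x^TM(\tau)x=f(y)-f(y^*)+\mu g(y)$. With $v=\frac12\nabla_u(f+\mu g)$, we have $\|v\|\le R$ and $M(\tau)x=(\ell-u^Tv,\,v)$. Hence $\|M(\tau)x\|=O(R+|\ell|)$. For $\mu\ge0$ close to $\mu^*$ we have $|\tau|\le\mu$, so $|\tau g(y)|\le R^2$. Lemma~\ref{lem:pencil} now gives
\[
|\ell|=O\bigl(R^\theta+|\ell|^\theta+R^2\bigr).
\]
The term $|\ell|^\theta$ can be absorbed, because $\theta>1$ and $\ell\to0$ as $(y,\mu)\to(y^*,\mu^*)$. Finally, $R$ is bounded and $|f(y)-f(y^*)|\le|\ell|+R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $E_k=f(y^k)-\lim_jf(y^j)$. By Lemma~\ref{lem:descent}, the accumulation points of $(y^{k+1},\mu_k)$ form a compact set of KKT pairs, all with the same objective value. If some $E_k$ is zero, the sequence is eventually constant. So assume $E_k>0$ for all $k$.

Cover the accumulation set by finitely many neighborhoods from Theorem~\ref{thm:KL}. This gives $E_{k+1}=O(\|d^k\|^\theta)$. With $\chi=\nu/(\nu+1)$, Lemma~\ref{lem:descent}(i) yields
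\[
E_k-E_{k+1}\ge cE_{k+1}^{1+\chi}
\]
for some $c>0$ and all large $k$. If $E_k\le2E_{k+1}$, then $E_{k+1}^{-\chi}-E_k^{-\chi}\ge\chi c\,2^{-1-\chi}$. Otherwise this difference is at least $(2^\chi-1)E_0^{-\chi}$. Hence $E_k^{-\chi}$ grows at least linearly, and $E_k=O(k^{-1-1/\nu})$.

By the Cauchy--Schwarz inequality,
\[
\sum_{j=k}^{2k-1}\|d^j\|\le(kE_k/\lambda_B)^{1/2}=O\bigl(k^{-1/(2\nu)}\bigr).
\]
Summing over $k,2k,4k,\dots$ proves that $y^k$ converges at the stated rate. The same estimate shows that $\|d^j\|=O(k^{-1-1/(2\nu)})$ for some $j<2k$, which gives the bound on $N(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Increasing $l_0$ by $\Delta$ leaves $f$ unchanged and adds $(1+\rho)\Delta$ to $g$. Fix a face of $Y$, with free coordinates $u$, and work on its affine hull. Write $\nabla_u(f+\mu g)=H(\mu)u+b(\mu)$, and let $Z(\mu)$ be the zero set of this affine map. Let $\mathcal E$ be the finite set consisting of $0$ and all $\mu$ at which $H(\mu)$ or $[H(\mu)\ b(\mu)]$ has less than its maximal rank. None of these objects depends on $l_0$.

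Outside $\mathcal E$, the sets $Z(\mu)$ are either all empty or all nonempty. In the second case, let $\varphi(\mu)$ be the constant value of $f+\mu g$ on $Z(\mu)$. The pseudoinverse of $H(\mu)$ is smooth and semialgebraic outside $\mathcal E$. So is the projection of any fixed point onto $Z(\mu)$, and hence so is $\varphi$. Differentiating along these projections shows that $g=\varphi'(\mu)$ on $Z(\mu)$.

Each of the following functions has finitely many critical values: $g$ on the affine hull, $g$ on $Z(\mu)$ for $\mu\in\mathcal E$, and $\varphi'$. A value taken on a one-point domain counts as critical. After excluding finitely many $l_0$, zero is not a critical value of any of them, for any face. The first exclusion already makes every feasible point regular.

We claim that \eqref{KL} now holds with exponent $2$. Fix a KKT pair $(y^*,\mu^*)$ and a face containing $y^*$, and let $y$ lie in its relative interior. We may assume $y^*\in Z(\mu^*)$, since otherwise $R=R(y,\mu)$ is bounded away from zero nearby. We first show that $\mu-\mu^*=O(R)$.
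\begin{itemize}
\item If $g(y^*)\ne0$, then $\mu^*=0$ and $\mu=O(R^2)$.
\item If $g(y^*)=0$ and $\mu^*\in\mathcal E$, there is $w\in\ker H(\mu^*)$ with $w^T\nabla_ug(y^*)\ne0$. The bound follows from $w^T\nabla_u(f+\mu g)(y)=(\mu-\mu^*)w^T\nabla_ug(y)$.
\item If $g(y^*)=0$ and $\mu^*\notin\mathcal E$, then $\dist(y,Z(\mu))=O(R)$ and $g(y)=O(R^2)$. Thus $\varphi'(\mu)=O(R)$, while $\varphi'(\mu^*)=0\ne\varphi''(\mu^*)$.
\end{itemize}
It follows that $\nabla_u(f+\mu^*g)(y)=O(R)$. The fixed quadratic $f+\mu^*g$ therefore differs from its critical value $f(y^*)$ by $O(R^2)$. Since also $\mu^*g(y)=O(R^2)$, the claim holds.

The proof of Theorem~\ref{thm:upper} now gives $E_{k+1}=O(E_k-E_{k+1})$. So $E_k$ decays geometrically, and so does the bound $\|d^k\|\le(E_k/\lambda_B)^{1/2}$.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}

We write $\be_i$ for the $i$th coordinate vector. Subproblem \eqref{sub} is unchanged by translations and by orthonormal changes of coordinates.

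\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the functions.} Take $F$ and $G$ from \eqref{FG}. We have $G(u)=2nu_{2n}+u^TQu$ with $\ker Q=\R\be_{2n}$. The form $Q$ consists of $n-1$ hyperbolic pairs, the term $\kappa_nu_n^2$, and the terms $\sigma_ju_j^2$. Since $s,q\ge n-1$ and $s+q=m-1$, we can choose the $\sigma_j$ and a sign $\sigma$ so that $\sigma Q$ has $s$ positive and $q$ negative eigenvalues. For $\eta>0$ and $0<\beta\le1/(2\rho)$, put
\[
\phi=\eta F-\sigma G,\qquad f=\beta\phi,\qquad g=\eta F+\sigma G .
\]
Let $\bn=\nabla g(0)=-\nabla\phi(0)=2n\sigma\be_{2n}$. If $\hat F$ is the matrix of the form $F$, then
\[
B=\beta(-\sigma Q+\eta\hat F),\qquad A=(1+\rho\beta)(\sigma Q+\eta'\hat F),\qquad \eta'=\frac{1-\rho\beta}{1+\rho\beta}\,\eta\in[\eta/3,\eta].
\]

Because $\be_{2n}^T\hat F\be_{2n}>0$, the simple zero eigenvalue of $Q$ becomes positive in both matrices when $\eta$ is small. Then $B$ and $A$ are nonsingular, with $s$ and $q$ negative eigenvalues. As $\eta\to0$, their negative eigenspaces tend to the positive and negative eigenspaces of $\sigma Q$, uniformly in $\beta$. For small $\eta$ they therefore intersect trivially and span a hyperplane. Its unit normal $w$, suitably oriented, tends to $\bn/\|\bn\|$.

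Choose an orthonormal basis in which $\bn>0$. This basis is used only for the box in Step 5. Fix $\eta$ so small that also $w>0$, for every $\beta$. We have $\ker(A^-+B^-)=\R w$. Also, $w^TAw$ is at least the smallest positive eigenvalue of $A$, which is bounded away from zero uniformly in $\beta$. Steps 2--4 apply to any fixed $\beta$.

\emph{Step 2: the iteration map.} Drop the box from \eqref{sub} and divide its objective by $\beta$. At the current point $u$, the KKT equations for a step $d$ with active constraint are
\begin{equation}\label{kkt}
\nabla\phi(u+d)+\mu\nabla g(u+d)+2(B^-/\beta+\mu C)d=0,\qquad g(u+d)+\|d\|_C^2=0 .
\end{equation}
For $u=0$ they are solved by $(d,\mu)=(0,1)$. Put $H=\nabla^2(\phi+g)=4\eta\hat F$ and $K=2(B^-/\beta+C)$. By Step 1,
\[
H+K=2(B^+/\beta+A^++\rho B^+)\succ0,\qquad \ker K=\R w .
\]
The Jacobian of \eqref{kkt} in $(d,\mu)$ at this solution is $\left(\begin{smallmatrix}H+K&\bn\\ \bn^T&0\end{smallmatrix}\right)$, which is nonsingular. So \eqref{kkt} defines an analytic map $\Phi(u)=u+d(u)$ near $0$. The multiplier is positive and the Lagrangian is strictly convex. Hence $\Phi(u)$ is the unique solution of the subproblem without the box.

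Let $T=\bn^\perp$. For $\br\in\R^m$, let $\mathcal L\br$ be the unique $d\in T$ with $(H+K)d-\br\in\R\bn$. Linearizing \eqref{kkt} gives $J:=D\Phi(0)=\mathcal LK$. We have $Jw=0$ and $w\notin T$. On $T$, the map $J$ is self-adjoint and positive definite for the inner product $H+K$. Its eigenspace for the eigenvalue $1$ is $E=\{v\in T:Hv\in\R\bn\}$, the radical of the form $F|_T$. By \eqref{FG},
\[
E=\operatorname{span}(\be_1,\be_2)\quad\text{if }n\ge2,\qquad E=\operatorname{span}(\be_1)\quad\text{if }n=1 .
\]
Thus $\R^m=E\oplus E'$, where $E'$ contains $w$ and has a basis of eigenvectors $v_i$ with eigenvalues $\lambda_i\in[0,\infty)\setminus\{1\}$.

We treat $n\ge2$ first. Since $E$ and $E'\cap T$ are orthogonal for $H+K$, the $E$-component of $\mathcal L\br$ has coordinates $S(\br_1,\br_2)^T$. Here $S\succ0$ is the inverse of the leading $2\times2$ block of $H+K$.

\emph{Step 3: the map near the moment curve.} Let $\Sigma(t,\tau)$ be the point with coordinates
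\[
u_{2i}=\tau^i,\quad u_{2i+1}=t\tau^i\quad(0\le i<n),\qquad u_{2n}=\tau^n+\tfrac{n+1}2(t^2-\tau)\tau^{n-1},
\]
and $u_j=0$ for $j>2n$. At this point,
\[
G=2nu_{2n}+n(n-1)\tau^n-n(n+1)t^2\tau^{n-1}=0 .
\]
Let $F_0$ be the first sum in $F$. For $2\le i\le2n$, the $i$th component of $\nabla F_0-\tau\nabla G$ is $2\kappa_i(u_{2n+2-i}-\tau u_{2n-i})$, which vanishes for $i\ge3$. Hence
\[
\nabla F_0-\tau\nabla G=2(n+1)t\tau^n\,\be_1+n(n+1)(t^2-\tau)\tau^{n-1}\,\be_2 .
\]

Now put $\tau=t^2+at^3$, with $a$ bounded and $t\downarrow0$. Then $u_i=O(t^i)$ and $g=\eta F=O(t^{2n+2})$. The remaining part of $\nabla F$ is
\[
2u_{2n}\be_{2n}=(u_{2n}/n)(\nabla G-2Qu).
\]
Here $Qu=O(t)$, and its first two components are $O(t^2)$. So with $\lambda=\tau+u_{2n}/n$, the vector $\br=\nabla F-\lambda\nabla G$ satisfies
\begin{equation}\label{res}
\br=O(t^{2n+1}),\qquad (\br_1,\br_2)=(n+1)t^{2n+1}(2,-na)+O(t^{2n+2}).
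\end{equation}

For $\hat\mu=(1-\sigma\eta\lambda)/(1+\sigma\eta\lambda)=1+O(t^2)$, we have $\nabla\phi+\hat\mu\nabla g=(1+\hat\mu)\eta\br$. Thus $(0,\hat\mu)$ solves \eqref{kkt} at $\Sigma(t,\tau)$ up to the error $(2\eta\br,0)+O(t^{2n+2})$. Between this pair and the exact solution, the Jacobian is within $O(t)$ of the one in Step 2. Therefore $d(\Sigma(t,\tau))=-2\eta\mathcal L\br+O(t^{2n+2})$.

The map $(t,\tau,\zeta)\mapsto u=\Sigma(t,\tau)+\zeta$, with $\zeta\in E'$, is a local chart. Its derivative at $0$ is the identity of $E\oplus E'$. Write $\zeta=t^{2n+1}\sum_ib_iv_i$. For bounded $a$ and $b$,
\begin{equation}\label{step}
\Phi(u)-u=-2\eta\mathcal L\br+(J-I)\zeta+O(t^{2n+2}).
\end{equation}
This displacement is $O(t^{2n+1})$, and the inverse chart has derivative $I+O(t)$. The increments of the chart coordinates are therefore the components of \eqref{step}, up to $O(t^{2n+2})$. Put $\gamma=2\eta(n+1)$ and $a^*=2S_{12}/(nS_{22})$. By \eqref{res} and the relation $a=(\tau-t^2)/t^3$, the coordinates of $\Phi(u)$ are
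\begin{equation}\label{normal}
\begin{aligned}
t'&=t-\gamma t^{2n+1}\bigl(2S_{11}-naS_{12}+O(t)\bigr),\\
a'&=a+\gamma nS_{22}\,t^{2n-2}\bigl(a-a^*+O(t)\bigr),\\
b_i'&=\lambda_ib_i+\omega_i(t,a)+O(t),
\end{aligned}
\end{equation}
where the $\omega_i$ are bounded and do not depend on $b$.

For $n=1$, use the curve $\Sigma(t)=t\be_1+t^2\be_2$ and omit $\tau$ and $a$. On this curve $G=0$, $F=2t^4$, and $\br=\nabla F-2t^2\nabla G=8t^3\be_1$. The same argument gives the last line of \eqref{normal}, together with $t'=t-(c+O(t))t^3$ for some $c>0$.

\emph{Step 4: an exact orbit.} We use a shooting argument in the spirit of Wa\.zewski's principle. Since $2S_{11}-na^*S_{12}=2\det S/S_{22}>0$, we can fix $\varepsilon>0$ such that $2S_{11}-naS_{12}>0$ whenever $|a-a^*|\le\varepsilon$. Next fix $L$ with $|1-\lambda_i|L>1+\sup|\omega_i|$ for all $i$. Finally take $t_0$ small, and consider the tube
\[
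0<t\le t_0,\qquad |a-a^*|\le\varepsilon,\qquad |b_i|\le L .
\]
Call $a$ and the $b_i$ with $\lambda_i>1$ \emph{unstable}, and call the other $b_i$ \emph{stable}. By \eqref{normal}, there are $c_1,c_2>0$ such that the following hold on the tube.
\begin{itemize}
\item $c_1t^{2n+1}\le t-t'\le c_2t^{2n+1}\le t/2$.
\item Each stable coordinate stays in its interval.
\item An unstable coordinate at an endpoint of its interval is mapped beyond that endpoint.
\end{itemize}

Let $\tilde\Phi$ be $\Phi$ followed by the projection of each unstable coordinate onto its interval. This is a continuous self-map of the tube, and under it an unstable coordinate that reaches an endpoint stays there. Fix the initial value $t=t_0$, set the initial stable coordinates to zero, and let the initial unstable coordinates vary over their box.

The Poincar\'e--Miranda theorem (Kulpa 1997) states that a continuous vector field on a box has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one. Hence, for each $k$, some initial point has all unstable coordinates at their midpoints after $k$ steps of $\tilde\Phi$. No projection can have occurred along that orbit. So the initial points whose first $k$ iterates under $\Phi$ lie in the tube form a nonempty set. These sets are compact and nested. Their intersection gives an orbit $u^{k+1}=\Phi(u^k)$ that never leaves the tube. If there are no unstable coordinates, any initial point will do.

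Along this orbit, $t_{k+1}^{-2n}-t_k^{-2n}=\Theta(1)$, so $\|u^k\|=\Theta(t_k)=\Theta(k^{-1/(2n)})$. Each step is $O(t_k^{2n+1})$, and its $E$-component has exactly this order. Since $\ker(A^-+B^-)\subseteq E'$, we obtain
\begin{equation}\label{steps}
\|u^{k+1}-u^k\|=\Theta\bigl(k^{-1-1/(2n)}\bigr),\qquad \|u^{k+1}-u^k\|_{A^-+B^-}=\Theta\bigl(k^{-1-1/(2n)}\bigr).
\end{equation}

\emph{Step 5: the box.} In the basis chosen in Step 1, and for $u$ near $0$, define
\[
\delta(u)=-\frac{\nabla f(u)^Tw}{w^TAw},\qquad Y(u)=\bigl[u-\tfrac12\delta(u)w,\ u+\tfrac12\delta(u)w\bigr].
\]
The number $\delta(0)=\beta\,\bn^Tw/w^TAw$ is positive and tends to zero with $\beta$. As $f$ is quadratic, the corners of $Y(u)$ satisfy
\[
f(y^l)-f(y^u)=-\delta(u)\nabla f(u)^Tw=\delta(u)^2w^TAw=x_0^TAx_0>0 .
\]
Recall that $g(0)=0$, $\nabla g(0)=\bn>0$ and $\nabla(g-\rho f)(0)=(1+\rho\beta)\bn$. Fix $\beta$ so small that $Y(0)$ satisfies \eqref{real} and $\nabla g>0$ on $Y(0)$. For $u$ near $0$, the box $Y(u)$ has the same properties and contains a fixed ball around $0$.

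Take $Y=Y(u^{k_0})$, with $k_0$ so large that these properties hold and $u^k\in Y$ for all $k\ge k_0$. By Lemma~\ref{lem:real}, this defines an admissible instance. Since $\nabla g>0$ on $Y$, the inclusion $-\nabla g(y)\in N_Y(y)$ holds only at $y=y^l$, where $g<0$. So every feasible point is regular.

The corner $y^l$ represents full liquidation. It differs from $u^{k_0}$ by a multiple of $w$, and $B^-w=Cw=0$. The subproblems at these two points therefore coincide, and the unique SCO sequence from $y^l$ is $y^l,u^{k_0+1},u^{k_0+2},\dots$.

Step 4 and \eqref{steps} give the orders of $\|y^k-y^*\|$ and $N(\epsilon)$. By Lemma~\ref{lem:descent}(i),
\[
f(y^k)-f(y^*)\ge\lambda_B\sum_{j\ge k}\|d^j\|^2=\Omega(k^{-1-1/n}),
\]
and Theorem~\ref{thm:upper} gives the matching upper bound. Finally, the multipliers $\mu_k$ tend to $\beta$ and $R(y^{k+1},\mu_k)=O(k^{-1-1/(2n)})$. So \eqref{KL} fails for every exponent larger than $\theta$.
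\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norate}]
\emph{Step 1: the functions.} Put $L=2+2/\alpha$, and choose $\gamma>2$ with $\gamma(\gamma-2)/(\gamma-1)=L$. Define
\[
C_0=\gamma\begin{pmatrix}3&-1\\-1&1\end{pmatrix}\succ0,\qquad h=\frac1{\sqrt{\gamma-1}}\begin{pmatrix}\gamma\\1-\gamma\end{pmatrix}.
\]
Then $hh^T-C_0=-\diag(\gamma+L,1)$. Write $y=(\xi,z)$ with $\xi=(u,v)$. For $\kappa>0$, define $A$ by
\[
y^TAy=(h^T\xi+\kappa z)^2-\|\xi-zh/\kappa\|_{C_0}^2 .
\]
The vector $(h,\kappa)$ spans both the range of the first form and the kernel of the second. These forms are therefore $A^+$ and $A^-$, and $q=2$. Since $h_2<0$, we can fix $\kappa$ so large that $A_{33}>0$ and $A_{23}<0$. For constants $c_1$ and $c_2$ chosen below, put
\[
\rho f=Lu^2+v^2+z^2-c_1z,\qquad g=y^TAy+Lu^2+v^2+z^2+c_2z .
\]
Then $B\succ0$, so $s=0$, $C=A^-$, and every subproblem has a unique solution. On the plane $z=0$, we have $g=-\gamma u^2$.

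\emph{Step 2: the iteration on the plane $z=0$.} Let $u,v>0$ and $\omega=u/v$, and write the step as $u\cdot(a,b)$. Restricted to the plane and without the box, the subproblem is
\[
\min\ Lu^2(1+a)^2+(v+ub)^2\quad\text{s.t.}\quad \gamma u^2\bigl[(b-a)^2+2a^2-(1+a)^2\bigr]\le0 .
\]
Writing its multiplier as $\lambda/(\gamma\omega)$, we obtain the KKT equations
\[
L\omega(1+a)+\lambda(2a-b-1)=0,\qquad 1+\omega b+\lambda(b-a)=0,\qquad (b-a)^2+2a^2=(1+a)^2 .
\]
For $\omega=0$ they are solved by $(a,b,\lambda)=(0,-1,1)$. The Jacobian there has rows $(2,-1,0)$, $(-1,1,-1)$ and $(0,-2,0)$, and is nonsingular. The implicit function theorem gives
\[
a=-L\omega/2+O(\omega^2),\qquad b=-1+O(\omega^2),\qquad \lambda=1+O(\omega).
\]
Since $L/2-1=1/\alpha$, the iterates obey
\[
v_{k+1}=v_k\bigl(1-\omega_k+O(\omega_k^2)\bigr),\qquad \omega_{k+1}=\omega_k\bigl(1-\omega_k/\alpha+O(\omega_k^2)\bigr).
\]
For small $\omega_0>0$ and any $v_0>0$, it follows that $\omega_k\downarrow0$ and $k\omega_k\to\alpha$. Hence $\|\xi^k\|=k^{-\alpha+o(1)}$.

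\emph{Step 3: the box.} The vectors $(0,-1)$ and $(A_{13},A_{23})$ form an acute angle. Choose an orthonormal basis of the $\xi$-plane in which both are positive, and complete it by the direction of $z$. Fix $\omega_0$ so small that every step direction $(a,b)$ is positive in this basis. Then $\xi^k$ increases coordinatewise to $0$. So the box with corners $y^l=(\xi^0,0)$ and $y^u=(0,0,1)$ contains all the points $(\xi^k,0)$.

Since $A_{33}>0$, we can fix $v_0$ so small that $x_0^TAx_0>0$. Choose $c_1$ so that the equality in \eqref{real} holds. We have $g(y^l)=-\gamma u_0^2<0$ and
\[
g(y^u)=A_{33}+1+c_2,\qquad \nabla(g-\rho f)(y^u)=(2A_{13},\,2A_{23},\,2A_{33}+c_1+c_2).
\]
For large $c_2$, all of \eqref{real} holds in the chosen basis, and Lemma~\ref{lem:real} gives an admissible instance.

The multipliers $\lambda/(\gamma\omega_k)$ are bounded below by a positive number independent of $c_2$. For large $c_2$, the $z$-derivative of the Lagrangian of each subproblem is therefore positive at $(\xi^{k+1},0)$. Hence this point solves the full subproblem, and $(\xi^k,0)$ is the SCO sequence from $y^l$.

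Finally, for large $c_2$ we have $g\ge-\gamma u^2+c_2z/2$ on $Y$. Every feasible point then satisfies $z\le2\gamma u^2/c_2$, and so
\[
\rho f\ge(L-2\gamma|c_1|/c_2)u^2+v^2+z^2 .
\]
For large $c_2$, the limit $0$ is thus the unique global solution.
\end{proof}

\end{document}
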